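# Evaluating Peer Reassignment from Randomized Groups: Minimax Error and the Value of Network Data under Bounded Friend Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized network can identify the linear-in-means model when friendships are endogenous. Regrouping people changes their friendships, however, so the parameters do not determine the effect of a regrouping. This paper finds how accurately that effect can be learned without a parametric model of link formation. The data are $G$ randomly formed groups of Poisson size with mean $m$, with bounded covariates and errors. Each agent's links depend on at most $k$ others and obey two consistency axioms. A policy multiplies the arrival rates of finitely many observable categories by positive factors, whose largest absolute logarithm is $\Delta$. For $G=m^\alpha$, $m\to\infty$ and a known peer effect $0<|\beta|<1$, the minimax error is $\rho^\alpha$ up to polynomial factors in $\alpha$, where
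$$\rho^{-2}=1+\frac{1-|\beta|^{1/k}}{\sinh^2(\Delta/2)}.$$
An explicit estimator that uses the observed network attains this rate. Estimators that are linear in outcomes and ignore the network have a strictly larger base, which we also compute. Under the first axiom alone, uniform consistency as $m\to\infty$ is possible if and only if $\log G/\log m\to\infty$.

## 1. Introduction

Schools, firms and armies decide who shares a group, but the members decide who becomes friends. The standard description of the resulting outcomes is the linear-in-means model (Manski, 1993; Bramoullé, Djebbari, and Fortin, 2009),
$$y_i=\beta\sum_{j\ne i}w_{ij}y_j+\sum_{j\neq i}w_{ij}\mathbf x_j^\top\boldsymbol\delta+\widetilde{\mathbf x}_i^\top\boldsymbol\gamma+\varepsilon_i, \tag{1.1}$$
where $\widetilde{\mathbf x}_i=[1,\mathbf x_i^\top]^\top$ and $\mathbf W=[w_{ij}]$ is the network that agents choose. Chan et al. (2024) show how a randomized network $\mathbf W_0$, such as common group membership, serves as an instrument for $\mathbf W$. Their method recovers $\boldsymbol\theta=(\beta,\boldsymbol\delta^\top,\boldsymbol\gamma^\top)^\top$ with no model of link formation. Jochmans (2023) and Chen (2026) give related instrumental strategies.

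A main reason to estimate peer effects is to improve the assignment. For that purpose $\boldsymbol\theta$ is not enough, because a new $\mathbf W_0$ produces a new $\mathbf W$. Carrell, Sacerdote, and West (2013) designed squadrons from regressions on randomly formed ones. The students re-sorted, and those who were meant to gain did worse. This raises two questions. Can randomly formed groups predict the effect of a reassignment when link formation is left unmodeled? If so, how much do the observed network and the structural parameter help?

This article answers both when each agent's links are determined by a bounded number of others. The main result, Theorem 2, gives the minimax error from $m^\alpha$ groups of large mean size $m$ as $\rho^\alpha$, up to polynomial factors in $\alpha$. Theorem 3 gives the corresponding base $\rho_0$ for estimators that are linear in outcomes and ignore $\mathbf W$. With $b=|\beta|^{1/k}$,
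$$\rho=\left(1+\frac{1-b}{\sinh^2(\Delta/2)}\right)^{-1/2}\;<\;\rho_0=\tanh\left(\frac{\pi\Delta}{4\arccos b}\right). \tag{1.2}$$

Any fixed accuracy therefore costs a number of groups that is polynomial in group size, but the degree grows without bound as the required error falls. Network data and $\beta$ lower that degree by the factor $\log\rho/\log\rho_0$, which diverges as $|\beta|\to1$. Some restriction on links and on the policy is necessary for polynomial cost. Exponentially many groups are needed if a policy removes a category of agents, or if it changes composition and links form a stable matching.

Earlier work on reassignment takes one of two routes. Bhattacharya (2009), Graham, Imbens, and Ridder (2010) and Li et al. (2019) work with reduced-form effects of group composition. Griffith (2024) and Einsiedler et al. (2026) estimate a formation model and simulate from it. Chen and You (2026) study policy learning when assignments shape the network. To our knowledge, neither the minimax error nor the gain from observing the network has been characterized in this setting.

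Several of our tools come from elsewhere. Extrapolating a Poisson experiment by transforming a power series goes back to Good and Toulmin (1956) and Efron and Thisted (1976). Polyanskiy and Wu (2019) and Trefethen (2020) study the limits of such extrapolation. Our lower bounds use moment matching, as in Lepski, Nemirovski, and Spokoiny (1999) and Wu and Yang (2016). Lemma C.1 adapts a stopping-set decomposition (Zuyev, 1999) and a decision-tree argument in the spirit of Håstad (1986). The new steps are to derive analyticity from choice axioms, to extrapolate jointly in group composition and in $\beta$, and to construct populations whose entire observed networks are indistinguishable.

Section 2 fixes notation. Section 3 states the model and the threshold for consistency. Section 4 gives the estimators and their optimality, and Section 5 evaluates the rates numerically. Section 6 concludes. The appendices contain all proofs.

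## 2. Preliminaries

An agent is identified with her type $i$, a point of an atomless standard Borel probability space $(\Omega,P)$. The type includes her unobserved traits and preferences. It also includes bounded covariates $\mathbf x_i$ with known law $Q$. All maps below are assumed measurable.

**Definition 2.1.** For a bounded function $\lambda\ge0$ of the covariates, a *$\lambda$-group* is a Poisson process $S\subset\Omega$ with intensity $m\lambda(\mathbf x)\,dP$, together with an independent group shock $\zeta$ whose law does not depend on $\lambda$. Its expectation is $\mathbb E_\lambda$, and $\mathbb E=\mathbb E_1$.

Sending each member of a cohort of Poisson size to a uniformly drawn group produces independent $1$-groups. Assignment probabilities that depend on $\mathbf x$ produce other $\lambda$-groups. The likelihood ratio is
$$L_\lambda=e^{-m\int(\lambda-1)dQ}\prod_{i\in S}\lambda(\mathbf x_i).$$
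For complex $\lambda$ we *define* $\mathbb E_\lambda\phi=\mathbb E[L_\lambda\phi]$. Direct calculation gives
$$\mathbb E[|L_\lambda|^2\phi]=e^{m\int|\lambda-1|^2dQ}\,\mathbb E_{|\lambda|^2}\phi. \tag{2.1}$$
Write $\int\cdot\,dB=\sum_{n\ge0}\frac{m^n}{n!}\int\cdot\,dP^n$ for integration over finite sets $B$. The Mecke formula (Last and Penrose, 2017, Theorem 4.4) states that, for absolutely integrable summands,
$$\mathbb E_\lambda\sum_{B\subseteq S}\phi(B,S\setminus B)=\int\mathbb E_\lambda[\phi(B,S)]\prod_{j\in B}\lambda(\mathbf x_j)\,dB. \tag{2.2}$$
The complex case follows from the case $\lambda=1$ by including $L_\lambda$ in the summand.

For $H$ holomorphic near zero, let $[H]_N(s)=\sum_{j<N}H^{(j)}(0)s^j/j!$. Positive constants $c$ and $C$ depend only on $\boldsymbol\theta$, $k$, $Q$ and the policy, unless a subscript indicates otherwise.

## 3. Peer Effects Model and Policy Value

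**Assumption 1 (Random Assignment).** *The analyst observes $(\mathbf y,\mathbf X,\mathbf W)$ for $G$ independent $1$-groups, with members listed in random order.*

**Assumption 2 (Linear Model).** *In every group (1.1) holds with $0<|\beta|<1$. The errors $\varepsilon_i=\varepsilon(i,\zeta)$ lie in $[-1,1]$ and have mean zero given $\mathbf x_i$. The matrix $\mathbf W=\mathbf W(S,\zeta)$ is nonnegative, with zero diagonal and row sums at most one.*

This contains the exclusion restriction of Chan et al. (2024): groupmates matter only through chosen links. Links may depend on the errors, since both are functions of types. We write $\mathbf u=(\mathbf I-\beta\mathbf W)\mathbf y$. Its entries are bounded by a constant $\bar u$.

**Assumption 3 (Bounded Circles).** *For each $\zeta$, finite $S$ and $i\in S$, there is a set $\mathcal C_i(S)\subseteq S\setminus\{i\}$ of at most $k$ agents, the* circle *of $i$, that contains every $j$ with $w_{ij}>0$. If $\mathcal C_i(S)\cup\{i\}\subseteq T\subseteq S$, then $i$ has the same circle and the same links in $T$ as in $S$.*

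**Assumption 4 (No Complementary Newcomers).** *If $i\in T\subseteq S$ and $\mathcal C_i(T\cup\{j\})=\mathcal C_i(T)$ for every $j\in S$, then $\mathcal C_i(S)=\mathcal C_i(T)$.*

These are contraction and expansion conditions of the kind used in choice theory (Sen, 1971). Assumption 3 holds whenever agents pick their most preferred set of at most $k$ friends. Assumption 4 says that newcomers who change nothing separately change nothing together. Appendix A verifies both for top-$k$ choice, reciprocated nominations and introductions through friends, with arbitrary heterogeneous rankings. Chan et al. need neither assumption to estimate $\boldsymbol\theta$.

**Assumption 5 (Policy).** *The function $\lambda\not\equiv1$ takes finitely many values. Each is positive and is taken with positive probability. Let $\Delta=\max|\log\lambda|$.*

The target is the normalized total outcome of a group formed under the policy,
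$$V(\lambda)=m^{-1}\,\mathbb E_\lambda\sum_{i\in S}y_i.$$
A *population* specifies the type space, the shock, the errors and the link rule. Let
$$\mathcal R(m,G)=\inf_{\widehat V}\ \sup\ \big(\mathbb E[\widehat V-V(\lambda)]^2\big)^{1/2},$$
where the supremum is taken, for each $m$, over populations satisfying Assumptions 2–4 with given $(\boldsymbol\theta,k,Q)$. The estimator may use the true $\boldsymbol\theta$. Define $\mathcal R^+(m,G)$ in the same way, without Assumption 4.

**Theorem 1 (Consistency Threshold).** *Let Assumptions 1 and 5 hold, and let $m\to\infty$. Then $\mathcal R^+(m,G)\to0$ if and only if $\log G/\log m\to\infty$. The same is true of $\mathcal R(m,G)$.*

Random assignment moves group composition by about $m^{-1/2}$. The $j$th derivative of $V$ at $\lambda=1$ can therefore be estimated from about $m^j$ groups. Assumption 3 makes $V$ analytic, uniformly in $m$, so these derivatives are informative about distant policies.

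## 4. Estimation

Put $\tau=\tanh(\Delta/2)$ and $a=(\lambda-1)/[\tau(\lambda+1)]$, so that $|a|\le1$. For complex $|z|<1$ define
$$\lambda_z=\frac{1+az}{1-az},\qquad \beta_z=\beta\left(\frac{1-\tau^2}{1-z^2}\right)^k.$$
At $z=0$ this path has the experimental composition and a weakened peer effect. At $z=\tau$ it has the policy composition and the true peer effect. For each observed group and $|z|\le\tau$, compute
$$H(z)=m^{-1}L_{\lambda_z}\,\mathbf 1^\top(\mathbf I-\beta_z\mathbf W)^{-1}(\mathbf I-\beta\mathbf W)\mathbf y. \tag{4.1}$$
The estimator $\widehat V_N$ is the average of $[H]_N(\tau)$ over the $G$ groups.

Influence that travels along long chains of friends is the hardest part of $V$ to extrapolate. Formula (4.1) uses $\mathbf W$ and $\beta$ to give each chain length its own damping.

**Theorem 2 (Minimax Error).** *Let Assumptions 1–5 hold, and let $\rho$ be as in (1.2).*

*(a) For all $m\ge2$ and $G,N\ge1$,*
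$$\big(\mathbb E[\widehat V_N-V(\lambda)]^2\big)^{1/2}\le C\Big(N\rho^N+\sqrt{m^{N-1}/G}\Big).$$

*(b) For every $\alpha\ge1$, with $G=\lfloor m^\alpha\rfloor$,*
$$c\,\alpha^{-3/2}\rho^\alpha\le\liminf_{m\to\infty}\mathcal R(m,G)\le\limsup_{m\to\infty}\mathcal R(m,G)\le C\alpha\rho^\alpha.$$

Letting $m\to\infty$ and then $\epsilon\to0$, an error of $\epsilon$ thus takes $m^{(1+o(1))\log\epsilon/\log\rho}$ groups.

The lower bound extends to the sign of a welfare gain. A *plan* forms shares $t_1,\dots,t_J>0$ of the groups under policies $\lambda^{(1)},\dots,\lambda^{(J)}$ satisfying Assumption 5. It uses the same people as the experiment, so $\sum_j t_j\lambda^{(j)}\equiv1$. Its gain is $\sum_jt_jV(\lambda^{(j)})-V(1)$.

**Corollary 1 (Sign Reversal).** *For every plan and every $\alpha$ there are $\epsilon>0$ and, for large $m$, two populations satisfying Assumptions 2–4 with the same $\boldsymbol\theta$, such that the gain exceeds $\epsilon$ in one and is below $-\epsilon$ in the other. The total variation distance between their samples of $\lfloor m^\alpha\rfloor$ groups tends to zero.*

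### 4.1 An Estimated Peer Effect

Write $\widehat V_N(t)$ for the estimator computed with $t$ in place of $\beta$.

**Proposition 1.** *Let Assumptions 1–5 hold and fix $N$. Along any sequence of populations with $m\ge2$ and $G\ge m^{N-1}$, if $\widehat\beta\to_p\beta$, then $\widehat V_N(\widehat\beta)-\widehat V_N(\beta)=O_p(|\widehat\beta-\beta|)$.*

No convergence rate or sample splitting is needed. The GMM estimator of Chan et al. (2024) can be used whenever it is consistent.

### 4.2 The Value of the Observed Network

Call an estimator *reduced-form* if it equals $a_0+\sum_ia_iy_i$, where the sum runs over all sampled agents and the coefficients depend on the data only through covariates and group membership. Least squares, series and kernel regressions on group composition are of this form when their tuning does not use outcomes. So is inverse probability weighting. Let $\mathcal R^{\rm rf}$ be $\mathcal R$ with the infimum restricted to these estimators.

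Put $\vartheta=\arccos b$, and define
$$H^{\rm rf}(z)=m^{-1}L_{\lambda^{\varphi(z)}}\,\mathbf 1^\top\mathbf y,\qquad \varphi(z)=\frac{4\vartheta}{\pi\Delta}\operatorname{artanh}z. \tag{4.2}$$

**Theorem 3 (Reduced-Form Error).** *Let Assumptions 1–5 hold. For every $\alpha\ge1$ and $\rho'\in(\rho_0,1)$, with $G=\lfloor m^\alpha\rfloor$,*
$$c\rho_0^\alpha\le\liminf_{m\to\infty}\mathcal R^{\rm rf}(m,G)\le\limsup_{m\to\infty}\mathcal R^{\rm rf}(m,G)\le C_{\rho'}(\rho')^\alpha.$$
*The average of $[H^{\rm rf}]_{\lceil\alpha\rceil}(\rho_0)$ attains the upper bound. Moreover, $\rho<\rho_0$.*

As $b\to1$, $\log(1/\rho)$ is of order $1-b$, while $\log(1/\rho_0)\sim2e^{-\pi\Delta/(2\vartheta)}$ with $\vartheta\sim\sqrt{2(1-b)}$. The advantage of the network is therefore largest when peer effects are strong or circles are large.

### 4.3 When Exponentially Many Groups Are Needed

By (2.1), the average of $m^{-1}L_\lambda\mathbf 1^\top\mathbf y$ has error at most $Ce^{Cm}/\sqrt G$ under Assumptions 1 and 2 alone. Exponential cost is unavoidable in two cases.

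**Proposition 2.** *Let Assumptions 1 and 2 hold. In each case below, the minimax error is at least $c$ whenever $m$ is large and $G\le e^{cm}$.*

*(a) Assumptions 3 and 4 hold, but the policy $\lambda\geq0$, with $\int\lambda\,dQ>0$, vanishes on a set of positive probability.*

*(b) The policy satisfies Assumption 5 and is not constant. In place of Assumptions 3 and 4, $\mathbf W$ is the unique stable one-to-one matching under unknown strict preferences.*

Case (a) resembles the design of Carrell, Sacerdote, and West (2013), which largely separated middle-ability students from the others.

## 5. Numerical Illustration

Table 1 evaluates (1.2) at $\beta=0.6$, close to the estimate of Chan et al. (2024). The last two columns give the asymptotic number of extra powers of $m$ needed to halve the worst-case error. They are $\log2/\log(1/\rho)$ and $\log2/\log(1/\rho_0)$.

**Table 1: Rates with and without the observed network**

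| $e^\Delta$ | $k$ | $\rho$ | $\rho_0$ | With network | Reduced form |
|---|---|---|---|---|---|
| 1.5 | 1 | 0.31 | 0.33 | 0.59 | 0.63 |
| 1.5 | 3 | 0.46 | 0.51 | 0.89 | 1.03 |
| 1.5 | 10 | 0.67 | 0.76 | 1.76 | 2.57 |
| 2 | 1 | 0.49 | 0.53 | 0.97 | 1.08 |
| 2 | 3 | 0.67 | 0.74 | 1.71 | 2.35 |
| 2 | 10 | 0.85 | 0.94 | 4.13 | 10.76 |

## 6. Conclusion

When links depend on boundedly many others in a consistent way, randomly formed groups can evaluate a reassignment to any fixed accuracy at a cost polynomial in group size. The observed network and the structural peer effect reduce the degree of that polynomial relative to reduced-form methods. Even with both, no polynomial sample gives uniform consistency or always reveals whether a plan helps. This supports experiments that vary composition deliberately, such as that of Booij, Leuven, and Oosterbeek (2017).

The results are worst-case statements, and the populations attaining the lower bounds are artificial. The exact bases use Poisson group sizes and take $m\to\infty$ first. We do not treat equal-sized groups or a single connected randomized network.

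## Appendix A. Primitive Conditions for Bounded Circles

Suppose $i$ strictly ranks sets of at most $k$ others, picks the best available set, and assigns weights that depend only on that set, her type and $\zeta$. Deleting unchosen agents leaves her choice optimal, so Assumption 3 holds.

For Assumption 4, call a *query* a set of acceptable types with a strict ranking of them. Its answer in $S$ is the best acceptable member of $S$, or "none".

**Proposition A.1.** *Suppose $i$ makes finitely many queries, each depending only on $i$, $\zeta$ and earlier answers. Suppose her links are determined by $i$, $\zeta$ and the answers, and go only to agents returned. If at most $k$ agents other than $i$ are returned, Assumptions 3 and 4 hold with these agents as her circle.*

**Proof.** Delete agents other than $i$ who are never returned. By induction over the queries, no answer changes. This gives Assumption 3.

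Under the hypothesis of Assumption 4, no $j\in S\setminus T$ is returned in $T\cup\{j\}$, so the answers in $T\cup\{j\}$ and $T$ agree. Suppose the answers in $S$ and $T$ first differ at some query. The answer in $S$ is then some $j\in S\setminus T$. This $j$ also answers that query in $T\cup\{j\}$, a contradiction. ∎

Top-$k$ choice repeatedly asks for the best agent not yet chosen. With lists of length $l$, querying one's own list and each nominee's list gives $k=l+l^2$. This covers reciprocated nominations and links to friends of friends.

## Appendix B. Proofs of Main Results

We begin with Theorem 2. Write $f_r(\lambda)=m^{-1}\mathbb E_\lambda[\mathbf 1^\top\mathbf W^r\mathbf u]$, so that $V=\sum_{r\ge0}\beta^rf_r$. Put
$$R=\sqrt{1-b(1-\tau^2)}.$$
Then $\tau<R<1$ and $\rho=\tau/R$.

**Proof of Theorem 2(a).** For $|z|\le\tau$ we have $|\beta_z|\le|\beta|$, and hence
$$F(z):=\mathbb EH(z)=\sum_{r\geq0}\beta_z^rf_r(\lambda_z),\qquad F(\tau)=V(\lambda).$$
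Each term is holomorphic in the unit disc. Since $|\tan\arg\lambda_z|=2|a\operatorname{Im}z|/(1-a^2|z|^2)$ increases with $|a|$,
$$\sec\arg\lambda_z\le\sec\arg\frac{1+z}{1-z}=\frac{|1-z^2|}{1-|z|^2}.$$
The factor $|1-z^2|$ cancels against the one in $\beta_z$. Lemma C.1(a) therefore gives, for $|z|<R$,
$$|\beta_z^rf_r(\lambda_z)|\le C\left(\frac{1-R^2}{1-|z|^2}\right)^{kr}.$$
Thus $F$ extends holomorphically to $|z|<R$, with $|F(z)|\le C/(R-|z|)$. Cauchy's estimate at radius $Rj/(j+1)$ bounds its $j$th Taylor coefficient by $C(j+1)R^{-j}$. The bias is then
$$|[F]_N(\tau)-F(\tau)|\le C\sum_{j\ge N}(j+1)\rho^j\le CN\rho^N.$$
Lemma C.2 bounds the variance by $Cm^{N-1}/G$. ∎

### A construction for the lower bounds

Let $\lambda_*$ be a value of $\lambda$ with $|\log\lambda_*|=\Delta$. Let $\mathcal A\subseteq\{\lambda=\lambda_*\}$ have probability $p>0$.

Under $\mathsf E_v$, let $U_1,U_2,\dots$ be independent exponential variables with rate $v$. For an integer $q$, round them by $[U]=\min(\lfloor qU\rfloor/q,q)$, which takes values in a finite set $\mathcal U$. A *step function* is a function of finitely many $[U_t]$. A function $g$ is *$N$-flat* if $v\mapsto\mathsf E_vg$ vanishes to order at least $N$ at $v=1$. The integers $q$ and $r$ below come from Lemma C.3 and do not depend on $m$.

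A type is a triple $(\mathbf x,\xi,e)$ of independent components, with $\xi$ uniform on $[0,1]$ and $e$ a fair sign. Agents with $\xi>1/2$ are *followers*. An agent with $\xi\le1/2$ and $\mathbf x\in\mathcal A$ has *position* $mp\xi$. Under a policy equal to $v$ on $\mathcal A$, positions form a Poisson process of rate $v$ on $[0,mp/2]$.

Cut this interval into *blocks* of length $\log^2m$. The *head* of a block is its member with the smallest position, with ties broken by a fixed order. The block's *offset* $U$ is the head's distance from the left end, or $\infty$ if the block is empty. For large $m$, rounded offsets are independent and distributed exactly as rounded exponentials.

Label finitely many blocks $(+,h)$ and $(-,h)$, for $h\in\mathcal U^t$ and *depths* $0\le t\le kr$. These form two *trees*. For $t<kr$, the *successor* of the head of $(\pm,h)$ is the head of $(\pm,(h,[U]))$, where $U$ is the offset of $(\pm,h)$. Links have weight one and are formed as follows.

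- Every follower links to the head of $(+,\emptyset)$.
- A head at depth $kj$, with $0\le j<r$, links to her $k$th successor.
- No other links are formed unless specified later. A link is omitted if an agent needed to define it is absent.

Proposition A.1 applies. An agent in a labelled block first asks for the earliest agent ahead of her in that block, and stops if there is one. Otherwise she looks up at most $k$ agents. Assumptions 3 and 4 therefore hold, and they continue to hold with the links added below.

**Proof of Theorem 2(b).** The upper bound is part (a) with $N=\lceil\alpha\rceil$. For the lower bound, let $N$ be the smallest even integer above $\alpha$, and take $g$ from Lemma C.3(a).

*Step 1: two populations.* Bernstein's inequality states that $|\phi'(0)|\le N\sup_{[-1,1]}|\phi|$ for polynomials $\phi$ of degree at most $N$. By Hahn–Banach, some signed measure on $[-1,1]$ of total variation at most $N$ has first moment one and all other moments of orders $0$ to $N$ equal to zero. Take its odd part, and normalize the positive and negative parts. This gives mirror-image probability laws $\mu_+$ and $\mu_-$ with means $\pm\bar a$, where $\bar a\ge1/N$. Their other moments up to order $N$ agree.

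Population $\sigma\in\{+,-\}$ has errors $\varepsilon_i=e_i$. For each sign $s$, reserve one further block and call its first member with $e=s$ *sink* $s$. The group shock contains a variable $A\sim\mu_\sigma$. Given $A$, it also contains independent signs $J(\pm,h)$ with means $\pm Ag(h)$, for $h\in\mathcal U^{kr}$. The head of the leaf $(\pm,h)$ links to sink $J(\pm,h)$.

We also add decoy chains. Let $D=\lfloor m/\log^3m\rfloor$. For each length $1\le l\le r+1$ and sign $s$, reserve $2D$ sequences of $l$ blocks. The shock contains independent Poisson variables $Y_{l,s}$ with mean $D$. In the first $\min(Y_{l,s},2D)$ sequences, each head links to the next, and the last links to sink $s$. There are enough blocks when $m$ is large.

Let $\mathcal E$ be the event that a follower, both sinks and all required heads exist, and that every $Y_{l,s}\le2D$. Its complement has probability smaller than any power of $1/m$, under the experiment and under any policy satisfying Assumption 5.

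*Step 2: the values differ.* Write
$$\sum_iy_i=\sum_i(\widetilde{\mathbf x}_i^\top\boldsymbol\gamma+\varepsilon_i)+\sum_{i,j}w_{ij}(\beta y_j+\mathbf x_j^\top\boldsymbol\delta).$$
Only $o(m)$ nonfollowers form links. On $\mathcal E$, each follower reaches a sink in $r+2$ steps. The heads on the way have mean-zero errors, and both they and the sink have covariate law $Q(\cdot\mid\mathcal A)$. For any such policy equal to $v$ on $\mathcal A$, and for $\lambda\equiv1$, it follows that
$$V_\sigma(\lambda)=\int(\widetilde{\mathbf x}^\top\boldsymbol\gamma+\kappa)\lambda\,dQ+\frac\sigma2\,\bar a\,\beta^{r+2}\,\mathsf E_vg\int\lambda\,dQ+o(1), \tag{B.1}$$
where $\kappa$ depends on neither $\sigma$ nor $\lambda$. By Lemma C.3(a), $|V_+(\lambda)-V_-(\lambda)|\ge cN^{-3/2}\rho^N-o(1)$.

*Step 3: reduction of the data.* On $\mathcal E$, the tree heads who form links lie on disjoint maximal chains, each ending at a sink. A chain starting at depth $kj$ has $r-j+1$ heads. The number of chains of each length is not random, because each linking head at a depth below $kr$ links to one of her own descendants.

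Call the chain starting at $(+,\emptyset)$ *marked*, and let $J^*$ be its sink. Let $Z_{l,s}$ count the unmarked tree chains of length $l$ that end at sink $s$. These variables are functions of the rounded offsets and the shock, and we use the same functions to define them off $\mathcal E$.

Let $Z_0$ count the agents in the first $q$ units of the tree blocks. It is Poisson with a mean $\ell$ that does not depend on $m$. Let $Y_0$ count all other positioned agents outside the sink blocks. Collect the counts in vectors $\mathbf Z$ and $\mathbf Y$. The law of $(J^*,\mathbf Z)$ does not depend on $m$. The vector $\mathbf Y$ is independent of $(J^*,\mathbf Z)$, and has independent Poisson coordinates with means at least $D$.

On $\mathcal E$, the statistic $(J^*,\mathbf Z+\mathbf Y)$ determines the links of these $Z_0+Y_0$ agents up to relabelling. Their pairs $(\mathbf x,e)$ are i.i.d. and independent of those links. The agents without positions, and the contents of the sink blocks, are independent of all this and have the same law in both populations. Outcomes are determined by $(\mathbf W,\mathbf X,\boldsymbol\varepsilon)$. On $\mathcal E$, the group's data can thus be generated from $(J^*,\mathbf Z+\mathbf Y)$ and independent randomness whose law is free of $\sigma$.

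*Step 4: moments match.* Consider $\mathbb 1\{J^*=s\}\phi(\mathbf Z)$ for a polynomial $\phi$ of degree below $N$. Condition on the positions and on $A$. Distinct tree chains $\chi$ end in distinct leaves. Their sinks are therefore independent signs with means $Ag_\chi$, where $g_\chi=\pm g(h)$ for the leaf $(\pm,h)$.

The conditional expectation is a polynomial in $A$ of degree at most $N$. Its linear coefficient is
$$\sum_\chi\phi_\chi(Z_0)\,g_\chi, \tag{B.2}$$
where $\phi_\chi$ has degree below $N$ and depends only on the length of $\chi$ and on whether $\chi$ is marked. Since $A$ is independent of positions, the two populations give the same expectation provided (B.2) has mean zero.

Swapping the contents of the two trees preserves the law of positions and the value of $Z_0$. For each $l\le r$, it reverses the sign of the terms with length $l$. Those terms therefore have total mean zero.

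The two chains of length $r+1$ start at the roots. Their successive offsets come from new blocks, so they are independent rounded exponentials. Changing the rate from $1$ to $v$ on the initial segments gives
$$\mathbb E[g_\chi v^{Z_0}]=\pm e^{(v-1)\ell}\,\mathsf E_vg.$$
This vanishes to order $N$ at $v=1$. Differentiating there gives $\mathbb E[g_\chi\phi_\chi(Z_0)]=0$.

*Step 5: conclusion.* By Lemma C.4, the squared Hellinger distance between the two laws of $(J^*,\mathbf Z+\mathbf Y)$ is at most $C_ND^{-N}$. The full samples thus have total variation distance
$$\mathrm{TV}\le2G\Pr(\mathcal E^c)+(C_NGD^{-N})^{1/2}\to0.$$
Every estimator has mean absolute error at least $\frac12|V_+-V_-|(1-\mathrm{TV})$ in one of the populations. Step 2 and $N\le\alpha+2$ finish the proof. ∎

**Proof of Corollary 1.** Use the preceding populations for $\lambda^{(1)}$, choosing $\mathcal A$ so that every $\lambda^{(j)}$ equals a constant $v_j$ on it. The first term of (B.1) is linear in $\lambda$ and cancels from the gain. Also $\mathsf E_1g=0$, and Lemma C.3(a) lets us require $\mathsf E_{v_j}g>0$ whenever $v_j\ne1$. The gain therefore converges to $\sigma$ times a nonzero constant. ∎

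**Proof of Proposition 1.** Fix $\bar\beta\in(|\beta|,1)$. Let $t$ be complex with $|t|\le\bar\beta$, and put $t_z=t\beta_z/\beta$. For $|z|\le\tau$, the coefficient of $\mathbf W^r$ in
$$(\mathbf I-t_z\mathbf W)^{-1}(\mathbf I-t\mathbf W)(\mathbf I-\beta\mathbf W)^{-1}$$
has modulus at most $2(r+1)\bar\beta^r$. By Lemma C.1(a), the expectation of (4.1) computed with $t$ is uniformly bounded on a fixed small disc in $z$. Cauchy's estimate and Lemma C.2 give $\mathbb E|\widehat V_N(t)|^2\le C_N$.

The function $\widehat V_N(t)$ is holomorphic in $|t|<1$. By Cauchy's formula on $|t|=\bar\beta$, the supremum of its derivative on a fixed neighborhood of $\beta$ is $O_p(1)$. ∎

**Proof of Theorem 3.** *Upper bound.* On $|z|\le s<1$, we have $|\arg\lambda^{\varphi(z)}|\le\eta_s$ for some $\eta_s<\vartheta$. Since $|\beta|\sec^k\eta_s<1$, Lemma C.1(a) bounds $\mathbb EH^{\rm rf}(z)$ by $C_s$ there. Also $\varphi(\rho_0)=1$. Take $s=\rho_0/\rho'$. Cauchy's estimate and Lemma C.2 bound the error of the average of $[H^{\rm rf}]_N(\rho_0)$ by
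$$C_{\rho'}(\rho')^N+C\sqrt{m^{N-1}/G}. \tag{B.3}$$

*Lower bound.* Let $N$ be the smallest integer above $\alpha+1$, and take $g=\sum_j\beta^jg_j$ from Lemma C.3(b). Use the trees and followers, with no sinks or decoys. In population $\sigma$, members of block $(\pm,h)$ at depth $kj$ have error $\pm\sigma g_j(h)$. All other errors are zero. By symmetry of the trees, errors have mean zero given covariates.

Outcomes have the form $\mathbf y=\mathbf y^0+\sigma\mathbf y^1$. Let $y^*$ be the entry of $\mathbf y^1$ for the head of $(+,\emptyset)$, or zero if there is none. Unless a tree block is empty, $y^*$ equals $g$ evaluated along her successors. Consequently
$$|V_+(\lambda)-V_-(\lambda)|=|\beta\,\mathsf E_{\lambda_*}g|\int\lambda\,dQ+o(1)\ge c\rho_0^N-o(1). \tag{B.4}$$

Given $\mathbf X$, the $\xi_i$ are independent and uniform. Swapping the trees reverses the sign of $y_i^1$ for every nonfollower, while followers have $y_i^1=\beta y^*$. Let $M$ count the group's members in $\mathcal A$. By (2.2),
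$$\mathbb E\sum_{i\in S}\big(\mathbb E[y^1_i\mid\mathbf X]\big)^2=\frac{m\beta^2}4\,\mathbb E\big(\mathbb E[y^*\mid M]\big)^2. \tag{B.5}$$

Let $d_j$ be the Taylor coefficients of $\mathsf E_vg$ at $v=1$. They vanish for $j<N$. They satisfy $|d_j|\le C_N^{j+1}/j!$, because $\mathsf E_vg$ is a finite combination of exponentials in $v$. Since $\mathsf E_vg=\mathbb E[gv^Me^{-(v-1)mp}]$, Parseval's identity for the polynomials (C.2) gives
$$\mathbb E\big(\mathbb E[g\mid M]\big)^2=\sum_{j\ge N}d_j^2\,j!\,(mp)^{-j}\le C_Nm^{-N}.$$
Empty blocks have negligible probability, so (B.5) is at most $C_Nm^{1-N}$.

Now let a reduced-form estimator have worst-case error $\epsilon$. The population with no links and fair-sign errors forces $\mathbb E\sum_ia_i^2\le\epsilon^2$. By Cauchy–Schwarz, the estimator's means in populations $+$ and $-$ differ by at most $2\epsilon(C_NGm^{1-N})^{1/2}=o(\epsilon)$. Hence $|V_+-V_-|\le(2+o(1))\epsilon$, and (B.4) gives the lower bound.

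*Strict inequality.* Put $s=\pi/(2\vartheta)>1$. The function $\sin x/x$ decreases on $(0,\pi/4]$, so $s\sqrt{1-b}=s\sqrt2\sin(\vartheta/2)>1$. Therefore
$$\rho_0^{-2}-1=\frac1{\sinh^2(s\Delta/2)}\le\frac1{s^2\sinh^2(\Delta/2)}<\rho^{-2}-1.\qquad∎$$

**Proof of Theorem 1.** In (4.2) and in the definition of $\rho_0$, replace $\vartheta=\arccos b$ by $(1-|\beta|)/k$. Using Lemma C.1(b) in place of C.1(a), we obtain (B.3) for some $\rho'<1$ without Assumption 4. The choice $N=\lfloor\log G/\log m\rfloor$ proves sufficiency.

If instead $G\le m^\alpha$ along a subsequence, then $\mathcal R^+(m,G)\ge\mathcal R(m,G)\ge\mathcal R(m,\lfloor m^\alpha\rfloor)$ along it. Theorem 2(b) keeps this away from zero. ∎

**Proof of Proposition 2.** Use types $(\mathbf x,\xi,e)$ and followers as above, with $\varepsilon_i=e_i$. In each case we give two populations whose values differ by a constant, and whose data for one group coincide except with probability $e^{-c'm}$. The two-point bound in Step 5 then applies.

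(a) Let $\lambda$ vanish on $\mathcal A$. Followers link to the nonfollower in $\mathcal A$ with the smallest $\xi$. If there is none, they link to the nonfollower with $e=\sigma$ and the smallest $\xi$. Proposition A.1 applies with one agent returned. The fallback has probability $e^{-mQ(\mathcal A)/2}$ in the experiment and probability one under the policy. The values differ by $|\beta|\int\lambda\,dQ+o(1)$.

(b) Let $v_1>v_2$ be values of $\lambda$. Using $\xi$, designate among nonfollowers a mass $p_1$ of *tutors* in $\{\lambda=v_1\}$ and a mass $p_2$ of *priority students* in $\{\lambda=v_2\}$. Choose the masses so that
$$p_1<p_2,\qquad v_2p_2<v_1p_1<\tfrac12\int\lambda\,dQ.$$
Tutors accept priority students and followers. Priority students accept all tutors, and followers accept only tutors with $e=\sigma$. No other match is acceptable, and everyone prefers a smaller $\xi$. Because tutors share one ranking, the unique stable matching lets priority students and then followers choose in order of $\xi$.

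In the experiment, priority students take all tutors except with exponentially small probability. Under the policy, the expected number of tutors matched to followers is $m(v_1p_1-v_2p_2)/2+o(m)$, and all of them have error $\sigma$. A matched pair has total outcome $(u_i+u_j)/(1-\beta)$. The covariate terms have the same law in both populations, by the symmetry $e\mapsto-e$. The values therefore differ by $|\beta|(v_1p_1-v_2p_2)/(1-\beta)+o(1)$. ∎

## Appendix C. Auxiliary Results

**Lemma C.1 (Complex Policies).** *Let Assumptions 2 and 3 hold. Let $\lambda$ be bounded, complex and nowhere zero, with $|\arg\lambda|\le\eta<\pi/2$.*

*(a) Under Assumption 4, $|f_r(\lambda)|\le\bar u\|\lambda\|_\infty(\sec\eta)^{1+k(r+1)}$.*

*(b) If $k\eta<1$, then $|f_r(\lambda)|\le\bar u\|\lambda\|_\infty(1-k\eta)^{-(r+1)}$.*

**Proof.** Condition on $\zeta$.

(a) For a walk $\mathbf i=(i_0,\dots,i_r)$, put $w(\mathbf i)=\prod_{t=1}^rw_{i_{t-1}i_t}$ and $B_{\mathbf i}(S)=\bigcup_t(\{i_t\}\cup\mathcal C_{i_t}(S))$. If $w(\mathbf i)>0$, this set has at most $1+k(r+1)$ members. For a finite set $B$ containing the walk, let
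$$\mathcal D=\{j\notin B:\ \mathcal C_{i_t}(B\cup\{j\})\ne\mathcal C_{i_t}(B)\text{ for some }t\}.$$
For $S\supseteq B$, we have $B_{\mathbf i}(S)=B$ if and only if $B_{\mathbf i}(B)=B$ and $S\cap\mathcal D=\emptyset$. Necessity follows from Assumption 3 and sufficiency from Assumption 4. In that case $w(\mathbf i)$ and $u_{i_r}$ are the same in $B$ as in $S$. Formula (2.2) yields
$$mf_r(\lambda)=\int\sum_{\mathbf i:\,B_{\mathbf i}(B)=B}w(\mathbf i)\,u_{i_r}\,e^{-m\int_{\mathcal D}\lambda\,dP}\prod_{j\in B}\lambda(\mathbf x_j)\,dB.$$
Take absolute values and use $|\lambda|\le\sec\eta\,\operatorname{Re}\lambda$. The result is at most $\bar u(\sec\eta)^{1+k(r+1)}$ times the same integral with $\operatorname{Re}\lambda$ for $\lambda$ and $1$ for $u_{i_r}$. That integral equals $\mathbb E_{\operatorname{Re}\lambda}[\mathbf 1^\top\mathbf W^r\mathbf 1]$, which is at most $m\|\lambda\|_\infty$.

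(b) Put $\omega_j=\lambda(\mathbf x_j)/|\lambda(\mathbf x_j)|$, so that $|\omega_j|=1$ and $|1-\omega_j|\le\eta$. By (2.2),
$$\mathbb E_\lambda\phi(S)=\mathbb E_{|\lambda|}\sum_{T\subseteq S}\phi(T)\prod_{j\in T}\omega_j\prod_{j\in S\setminus T}(1-\omega_j), \tag{C.1}$$
since both sides equal $e^{-m\int\lambda\,dQ}\int\phi(B)\prod_{j\in B}\lambda(\mathbf x_j)\,dB$. Each agent is thus kept with weight $\omega_j$ and deleted with weight $1-\omega_j$.

Fix $S$. For disjoint $K,K'\subseteq S$ and $i\in K$, define
$$\Phi_r(i,K,K')=\sum_{K\subseteq T\subseteq S\setminus K'}(\mathbf W^r\mathbf u)_i(T)\prod_{j\in T\setminus K}\omega_j\prod_{j\in S\setminus(T\cup K')}(1-\omega_j).$$
Let $\Phi_r^*$ be its largest modulus over the finitely many arguments, and put $\Phi^*_{-1}=\bar u$.

Inspect the members of $\mathcal C_i(S\setminus K')\setminus K$ in turn. If all are kept, Assumption 3 fixes row $i$ and $u_i$, and these terms contribute at most $\Phi^*_{r-1}$ in modulus. Otherwise, each of the at most $k$ choices of the first deleted member contributes at most $\eta\Phi_r^*$. Hence $\Phi^*_r\le\Phi^*_{r-1}+k\eta\Phi^*_r$. The claim follows because (C.1) gives $mf_r(\lambda)=\mathbb E_{|\lambda|}\sum_{i\in S}\omega_i\Phi_r(i,\{i\},\emptyset)$. ∎

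**Lemma C.2 (Variance).** *Let $H(z)=m^{-1}L_{\lambda(z)}\phi(z)$ be holomorphic near $\{|z|\le s\}$, where $s<1$. Suppose that $|\phi(z)|\le C|S|$ and $\|\lambda(z)-1\|_\infty\le C|z|$ there. Then $\mathbb E|[H]_N(s)|^2\le Cm^{N-1}$ for $m\ge2$.*

**Proof.** On $|z|=s/\sqrt m$, identity (2.1) gives $\mathbb E|H(z)|^2\le C$. By Cauchy's formula, $s^jH^{(j)}(0)/j!$ has $L^2$ norm at most $Cm^{j/2}$. Sum over $j<N$. ∎

**Lemma C.3 (Flat Functions).** *Let $N\ge1$.*

*(a) For some $q$ and $r$, there is an $N$-flat step function $g$ of $U_1,\dots,U_{kr}$ with $|g|\le1$ and $|\beta|^r|\mathsf E_{\lambda_*}g|\ge cN^{-1/2}\rho^N$. If $N$ is even, we may also require $\mathsf E_vg>0$ on any given finite subset of $(0,\infty)\setminus\{1\}$.*

*(b) For some $q$ and $r$, there are step functions $g_j$ of $U_1,\dots,U_{kj}$, $0\le j\le r$, with $|g_j|\le1$, such that $g=\sum_j\beta^jg_j$ is $N$-flat and $|\mathsf E_{\lambda_*}g|\ge c\rho_0^N$.*

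**Proof.** We first deal with rounding. For a bounded function $g$ of $n$ variables, $\mathsf E_vg$ extends holomorphically to $\operatorname{Re}v>0$, with modulus at most $\|g\|_\infty(|v|/\operatorname{Re}v)^n$. If $g$ is continuous, rounding its arguments changes $\mathsf E_vg$ by $o(1)$ as $q\to\infty$, locally uniformly in $v$.

If the first $N$ Taylor coefficients at $v=1$ are $o(1)$, they can be made zero by subtracting a combination of the functions $\mathbb 1\{U_1\ge j\}$, $0\le j<N$, with $o(1)$ coefficients. Indeed, these functions have expectations $e^{-jv}$, whose derivatives at $1$ form a scaled Vandermonde matrix.

(a) Put $z(v)=(v-1)/(v+1)$ and $\nu=N(1-R^2)/(2R^2)$. Then
$$\mathcal M:=\max_{0\le t\le1}t^N(1-t^2)^\nu=R^N(1-R^2)^\nu.$$
Let $n=kr$ be the least multiple of $k$ with $n-1\ge\nu$. The rational function $z(v)^N(v+1)^{-2n}$ is the Laplace transform of a real continuous function $\phi$, with $\phi(s)=O(s^{2n-1})$ at zero.

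On the line $\operatorname{Re}v=x>0$ we have $1-|z(v)|^2=4x/|v+1|^2$. The transform is therefore bounded there by $\mathcal M(4x)^{1-n}|v+1|^{-2}$. Laplace inversion along $x=(n-1)/s$ gives
$$|\phi(s)|\le\frac{\mathcal M}2\left(\frac{es}{4(n-1)}\right)^{n-1}\le2e\sqrt n\,\mathcal M\,4^{-n}\frac{s^{n-1}}{(n-1)!},$$
where we used $j!\le e\sqrt j\,(j/e)^j$. Let $\psi(s)$ be $\phi(s)$ divided by the last expression. It is continuous and $|\psi|\le1$. Since $U_1+\dots+U_n$ has a gamma law,
$$\mathsf E_v\psi(U_1+\dots+U_n)=\frac{z(v)^N(1-z(v)^2)^n}{2e\sqrt n\,\mathcal M}.$$
This vanishes to order $N$ at $v=1$, and it is positive elsewhere when $N$ is even.

Now $|z(\lambda_*)|=\tau$, $|\beta|^r=b^n$ and $b(1-\tau^2)=1-R^2$. The modulus at $\lambda_*$, multiplied by $|\beta|^r$, is thus
$$\frac{\rho^N(1-R^2)^{n-\nu}}{2e\sqrt n}\ge cN^{-1/2}\rho^N,$$
because $n\le\nu+k+1$. Round and correct $\psi/2$ as above, with $q$ large.

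(b) On the sector $|\arg v|\le\vartheta$, put
$$\Psi(v)=z\big(v^{\pi/(2\vartheta)}\big)^N\frac v{(1+v)^2}.$$
This function vanishes to order $N$ at $1$. It satisfies $|\Psi(\lambda_*)|=c\rho_0^N$ and $|\Psi(v)|\le|v|/(1+|v|^2)$. Cauchy's formula on the boundary of the sector reads
$$\Psi(v)=\frac1{2\pi\mathrm i}\int\frac t{t-v}\,\Psi(t)\,\frac{dt}t,\qquad\text{with}\quad\int|\Psi(t)|\,\frac{|dt|}{|t|}\le\pi.$$
For $t=|t|e^{\pm\mathrm i\vartheta}$, let $\phi_t(U)=\exp\{\pm\mathrm i(|t|U\sin\vartheta-\vartheta)\}$. Then $\mathsf E_v\phi_t(U_1)=e^{\mp\mathrm i\vartheta}v/(v\mp\mathrm i|t|\sin\vartheta)$. Summing a geometric series, with $b=\cos\vartheta$, gives for $v>0$
$$\frac t{t-v}=1\mp\mathrm i\tan\vartheta\sum_{n\ge1}b^n\,\mathsf E_v\prod_{j=1}^n\phi_t(U_j).$$
Substitute this into Cauchy's formula and take real parts. We obtain
$$\Psi(v)=\sum_{n\ge0}b^n\,\mathsf E_v\psi_n(U_1,\dots,U_n),$$
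with continuous $\psi_n$ bounded by a constant free of $n$ and $N$. The series converges uniformly on a complex neighborhood of $1$, where $b|v|/\operatorname{Re}v$ stays below one. The same bound dominates its rounded versions.

Keep the terms $n\le kq$, round them, and absorb the correction into $\psi_1$. For large $q$, the sum is $N$-flat and its expectation at $\lambda_*$ has modulus at least $|\Psi(\lambda_*)|/2$. Set $r=q$, $g_0=\psi_0$ and
$$g_j=\beta^{-j}\sum_{k(j-1)<n\le kj}b^n\psi_n.$$
These functions are bounded by a constant free of $N$. Divide them all by that constant. ∎

For a Poisson variable $Y$ with mean $\mu$, the Charlier polynomials are defined by
$$e^{-\mu t}(1+t)^y=\sum_{j\ge0}\frac{(\mu t)^j}{j!}\,\mathsf c_j(y). \tag{C.2}$$
They form a complete orthogonal system, with $\mathbb E\,\mathsf c_j(Y)^2=j!\,\mu^{-j}$. Comparing coefficients in (C.2) gives $(y)_n\mu^{-n}=\sum_j\binom nj\mathsf c_j(y)$, where $(y)_n$ is the falling factorial.

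**Lemma C.4 (Poisson Masking).** *Let $(J,\mathbf Z)$ have one of two fixed laws $\Pr_\pm$ on $\{\pm1\}\times\mathbb N_0^d$. Suppose one coordinate of $\mathbf Z$ is Poisson and the others are bounded. Suppose the laws give the same expectation to $\mathbb 1\{J=s\}\phi(\mathbf Z)$ for both $s$ and every polynomial $\phi$ of degree below $N$. Let $\mathbf Y$ be independent of $(J,\mathbf Z)$, with independent Poisson coordinates of means $\mu_a\ge D$. Then the squared Hellinger distance between the two laws of $(J,\mathbf Z+\mathbf Y)$ is $O(D^{-N})$ as $D\to\infty$.*

**Proof.** Put $\Lambda_\pm(s,\mathbf n)=\Pr_\pm(J=s,\mathbf Z+\mathbf Y=\mathbf n)/\Pr(\mathbf Y=\mathbf n)$. Then
$$\Lambda_\pm=\mathbb E_\pm\Big[\mathbb 1\{J=s\}\prod_a\frac{(n_a)_{Z_a}}{\mu_a^{Z_a}}\Big]=\sum_{\mathbf j}\mathbb E_\pm\Big[\mathbb 1\{J=s\}\prod_a\binom{Z_a}{j_a}\Big]\prod_a\mathsf c_{j_a}(n_a).$$
A Poisson variable $Z$ with mean $\ell$ has $\mathbb E\binom Zj=\ell^j/j!$, so the series converges absolutely in $L^2$ of the law of $\mathbf Y$. Terms of total degree below $N$ cancel in $\Lambda_+-\Lambda_-$. Orthogonality then gives $\|\Lambda_+-\Lambda_-\|_2^2=O(D^{-N})$.

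For each $s$ of positive probability, retain one atom of $\mathbf Z$ in the first expectation. This shows that, for large $D$, $\Lambda_+$ is bounded below by a positive constant on the set where $n_a\ge\mu_a/2$ for all $a$. On that set use $(\sqrt{\Lambda_+}-\sqrt{\Lambda_-})^2\le(\Lambda_+-\Lambda_-)^2/\Lambda_+$. Since $\mathbf Z\ge0$, its complement has probability at most $de^{-D/8}$ under either law. ∎
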